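# Least-change Fair PageRank via Bounded Edge Reweighting: A Tight Approximation Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge reweighting can give each group in a network a prescribed share of PageRank without adding links. Its aim is to reach this target while changing the transition matrix as little as possible, but existing methods give no guarantee on the size of the change.

We determine how well the least change, in Frobenius norm, can be approximated. Fix the restart probability $\gamma$, and let every weight move by at most a fraction $\delta<1$ of its value. For every attainable target, our algorithm comes within total-variation distance $\eta$ of the target, with a change at most $\eta^{-\theta/2}\,\mathrm{polylog}(1/\eta)$ times the least change that meets it exactly. The exponent $\theta=\theta(\gamma,\delta)$ is explicit, and the ratio does not depend on the graph. The number of arithmetic operations is nearly linear when $\eta$ and the number of groups are fixed.

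The exponent is optimal for all rational $\gamma,\delta\in(0,1)$. For small $\eta$, any smaller exponent is NP-hard to achieve when the number of groups is part of the input, and already for two groups under the Small-Set Expansion Hypothesis. If weights may also move by a fixed absolute amount, no constant ratio is achievable for some fixed $\eta>0$, unless P = NP.

## 1 Introduction

PageRank can allocate its mass unevenly among the groups of a network [2]. Wang, Zhou and Gionis [1] propose to correct this by reweighting existing edges, which a platform can implement by promoting or demoting content. They want fairness with minimal modification, and they evaluate methods by the Frobenius distance between the old and new transition matrices. Their gradient method optimizes only the fairness loss, and its changes are observed to be small in experiments. We ask whether a small change can be guaranteed.

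**Least-change fair PageRank.** Among the permitted reweightings that meet the target, we seek the one closest to the original matrix. As in [1], permitted reweightings are specified by a relative bound $\delta$ and an absolute bound $\epsilon$ on the change of each weight.

**Per-visit vs. per-edge cost.** The attainable PageRank vectors form a convex set [6]. If a modified row were charged each time the walk used it, the least-change problem would be convex too. The Frobenius norm charges a row once, however much traffic it carries. It can therefore pay to steer traffic to a few vertices and modify those heavily. Choosing these vertices is a combinatorial problem.

**Our approach.** We charge each visit to a vertex at a rate inversely proportional to a reference score. The right reference is a PageRank vector of the original graph with a *different damping factor*. Under a relative bound, every reweighting keeps almost all of its mass on vertices whose scores lie in a bounded window around the reference. The width of this window gives the approximation ratio. For the lower bound, we build a network in which choosing where to steer amounts to choosing a codeword for a noisy channel. The two exponents agree by convex duality.

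**Contributions.** We prove the following.

- For $\delta<1$ and $\epsilon=0$, the least change can be approximated within $\eta^{-\theta/2}\mathrm{polylog}(1/\eta)$ at fairness error $\eta$, for any graph and any number of groups (Theorem 1). For $\gamma=0.15$, the exponent $\theta/2$ is about $0.17$ at $\delta=0.1$ and $0.81$ at $\delta=0.5$.
- In the same setting, improving the exponent is NP-hard when the number of groups is unbounded. For two groups we prove this under the Small-Set Expansion Hypothesis (SSEH), and we prove NP-hardness for a smaller positive exponent without it (Theorem 2).
- For $\epsilon>0$, including unrestricted reweighting, every constant ratio is NP-hard for two groups at some fixed fairness error (Theorem 3).

All proofs are in the appendices.

## 2 Related work

Fair PageRank was introduced by Tsioutsiouliklis et al. [2]. Later methods reweight edges [1], optimize the score vector directly [3], or rewire edges [4]. Gupta et al. [5] prove hardness for matching target scores by edge additions. These works do not approximate the least reweighting.

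Fercoq et al. [6] and Csáji et al. [7] treat PageRank optimization as a Markov decision problem. This handles constraints on individual rows, but not a Frobenius budget shared by all rows. Gillis and Van Dooren [8] and Cipolla et al. [9] compute least-norm perturbations when the *entire* score vector is prescribed, in which case the constraint is linear in the matrix. Prescribing only group totals loses this linearity.

Shared budgets also appear in non-rectangular robust Markov decision processes, which are NP-hard in general [10]. Kumar et al. [11] study norm balls small enough that nonnegativity is automatic, with no restriction to existing edges.

Our outer loop is the standard game-theoretic method for convex objectives of occupancy measures [12], and our tail bound is a moment argument of the kind used in importance weighting [13]. The reductions use Feinstein's greedy coding argument [14], the long-code framework of Khot et al. [15], and the results of [16–18]. What is new is the choice of reference vector, the steering construction that matches it, and the resulting threshold.

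## 3 Problem definition

### 3.1 Preliminaries

We are given a weighted directed graph on a set $V$ of $n$ vertices, partitioned into $K$ groups. Its transition matrix $P$ is row-stochastic, with rows $P_i$ and $m$ nonzero entries. Vectors are row vectors. Let $v$ be the uniform restart vector, let $\gamma\in(0,1)$ be the restart probability, and put $\beta=1-\gamma$ and $\ell=\ln(1/\beta)$. The PageRank vector of a matrix $\hat P$ is
$$p(\hat P)=\gamma\sum_{t\ge0}\beta^t\,v\hat P^t .$$
For $x\in\mathbb R^V$, let $g(x)\in\mathbb R^K$ be the vector of its group totals.

### 3.2 Least-change fair PageRank

Following [1], a row-stochastic matrix $\hat P$ is *feasible* if it is supported on the edges of $P$ and
$$|\hat P_{ij}-P_{ij}|\le\delta P_{ij}+\epsilon\quad\text{for all } i,j.$$
Unrestricted reweighting is the case $\epsilon=1$. Let $B_i$ be the set of feasible $i$-th rows. **Except in Theorem 3, we assume $0<\delta<1$ and $\epsilon=0$.**

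The target is a compact convex set $Q$ of distributions over the groups. The main case is a single point $Q=\{\phi\}$. When $\phi$ is unattainable, one can take a sublevel set of the fairness loss of [1]. The *fairness error* is
$$\mathrm{err}(\hat P)=\min_{\phi\in Q}\tfrac12\|g(p(\hat P))-\phi\|_1 .$$
For two groups and a single target, this is the square root of the loss in [1].

**Problem 1 (Least-change $\phi$-PageRank).** Given that some feasible matrix has error zero, find
$$\mathrm{OPT}=\min\{\|\hat P-P\|_F:\ \hat P\text{ feasible},\ \mathrm{err}(\hat P)=0\}.$$
An *$(R,\eta)$-approximation* is a feasible $\hat P$ with $\mathrm{err}(\hat P)\le\eta$ and $\|\hat P-P\|_F\le R\cdot\mathrm{OPT}$.

### 3.3 The exponent

Let $\psi(s)=\frac12[(1+\delta)^s+(1-\delta)^s]$, and define
$$F_+(\sigma)=\sigma\ln\psi(1+1/\sigma),\qquad F_-(\tau)=\tau\ln\psi(1-1/\tau),$$
with the limiting values $F_+(0)=\ln(1+\delta)$ and $F_-(0)=-\ln(1-\delta)$.

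**Definition 1.** The *least-change exponent* is
$$\theta=\min\{\sigma+\tau:\ \sigma\ge0,\ 0\le\tau\le1,\ F_+(\sigma)+F_-(\tau)\le\ell(\sigma+\tau)\}.$$

The constraint set is closed, contains $(\sigma,1)$ for large $\sigma$, and excludes the origin. Hence $\theta$ is attained and positive. We fix a minimizer $(\sigma,\tau)$.

The lower bound uses a dual description. Let $u=(1+\delta)/2$, and let $H$ and $D$ be binary entropy and binary relative entropy, in nats. Call $(a,b,\kappa)$ *admissible* if
$$\tfrac12\le b\le a\le1,\qquad a>\tfrac12,\qquad D(a\|u)\le\kappa\le D(b\|1-u).$$
Its *rate* is $I=H(b)-H(a)+\kappa-D(a\|u)$.

**Proposition 1.** *We have $\tau>0$ and $F_+(\sigma)+F_-(\tau)=\ell\theta$. Some admissible triple has rate $I=\theta(\ell+\kappa)$.*

The proof is in Appendix A.

## 4 Algorithms

Given $\eta\in(0,1)$, set
$$\eta_0=\eta/5,\qquad h=\lceil\ln(1/\eta_0)/\ell\rceil,\qquad \zeta=\eta_0/h.$$

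### 4.1 The reference vector

A *schedule* is a sequence $P^{(0)},\dots,P^{(h-1)}$ of feasible matrices. It defines distributions $x_0=v$ and $x_{t+1}=x_tP^{(t)}$, and an *occupancy* $q=\gamma\sum_{t<h}\beta^tx_t$. Schedules are intermediate objects, and the output will be a single matrix. The reference vector is
$$w=\gamma\sum_{t<h}\tilde\beta^{\,t}\,vP^t,\qquad\text{where }\ \tilde\beta=\beta^{1+\sigma}e^{F_+(\sigma)} .$$

**Proposition 2.** *Let $q$ be an average of occupancies of schedules. Each of the sets*
$$V^+(q)=\{i:q_i>\zeta^{-\sigma}w_i\},\qquad V^-(q)=\{i:q_i<\zeta^{\tau}w_i\}$$
*has $q$-mass at most $\gamma\eta_0$.*

The proof is in Appendix B. Outside these two sets, $q_i/w_i$ varies by a factor of at most $\zeta^{-\theta}$. This suggests replacing the squared Frobenius distance by the per-visit cost
$$S=\gamma\sum_{t<h}\beta^t\sum_i\frac{x_t[i]}{w_i}\,\|P^{(t)}_i-P_i\|_2^2 .$$

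### 4.2 Computing the reweighting

For group prices $z\in\mathbb R^K$ and a multiplier $\lambda>0$, backward induction minimizes $z\cdot g(q)+\lambda S$. Write $k(i)$ for the group of $i$, set $y_h=0$, and compute for $t=h-1,\dots,0$:
$$
\begin{aligned}
P^{(t)}_i&=\mathrm{Proj}_{B_i}\Big(P_i-\frac{\beta w_i}{2\lambda}\,y_{t+1}\Big),\\
y_t[i]&=z_{k(i)}+\frac{\lambda}{w_i}\|P_i^{(t)}-P_i\|_2^2+\beta\,P_i^{(t)}\cdot y_{t+1}.
\end{aligned}\tag{4.1}
$$
The projection is onto the intersection of a simplex and a box, and is done by sorting as in [1]. For $\lambda=\infty$ we take $P^{(t)}=P$ and $\lambda S=0$.

**Algorithm 1 (LeastChange).** Let $T=\lceil K/\eta_0^2\rceil$ and $\lambda_0=n/(\gamma^2\eta_0)$. For $\lambda=\infty,\lambda_0,\lambda_0/2,\lambda_0/4,\dots$ do the following.

1. Set $z^1=0$. For $j=1,\dots,T$:
   - compute the schedule (4.1) for $z^j$, with distributions $x^j_t$, occupancy $q^j$ and cost $S^j$;
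   - choose $\phi^j\in Q$ maximizing $z^j\cdot\phi^j$;
   - let $z^{j+1}$ be $z^j+\frac{\eta_0}2(g(q^j)-\phi^j)$, clipped to $[-\frac12,\frac12]^K$.
2. Let $\bar q,\bar S,\bar\phi$ be the averages over $j$. If $\frac12\|g(\bar q)-\bar\phi\|_1+\lambda\bar S>3.5\,\eta_0$, go to the next $\lambda$.
3. Let $\bar P_i$ be the average of the rows used at $i$, where round $j$ and time $t$ have weight proportional to $\beta^tx^j_t[i]$.
4. Return $\hat P$, where $\hat P_i=P_i$ for $i\in V^-(\bar q)$ and $\hat P_i=\bar P_i$ otherwise.

## 5 Complexity and approximation analysis

### 5.1 The guarantee

**Theorem 1.** *Fix $\gamma,\delta\in(0,1)$ and let $\epsilon=0$. On every instance of Problem 1, Algorithm 1 returns an $(R,\eta)$-approximation with*
$$R=3\,(5h/\eta)^{\theta/2}.$$
*It uses $O(Kh\eta^{-2}\,m\log^2(n/\eta))$ arithmetic operations and $O(K\eta^{-2}\log(n/\eta))$ linear optimizations over $Q$.*

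The proof is in Appendix C.

### 5.2 Matching hardness

Both theorems below use a single target $Q=\{\phi\}$.

**Theorem 2.** *Fix rational $\gamma,\delta\in(0,1)$, let $\epsilon=0$, and fix $\theta'>0$. For every sufficiently small constant $\eta>0$, computing an $(\eta^{-\theta'/2},\eta)$-approximation is NP-hard in each of the following cases:*

*(a) $\theta'<\theta$, and the number of groups is part of the input;*

*(b) $\theta'<\theta$, there are two groups, and SSEH holds;*

*(c) $\theta'<(\ln2-H(u))/\ell$, and there are two groups.*

**Theorem 3.** *Fix rational $\gamma\in(0,1)$, $\delta\ge0$ and $\epsilon>0$. There is an $\eta>0$ such that, for every constant $R$, computing an $(R,\eta)$-approximation is NP-hard for two groups.*

The proofs are in Appendices F and G. The first ingredient is a network that can steer mass to any one of many destinations without sending much more to all the others together.

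**Proposition 3.** *Fix a rational $\delta$ and an admissible triple with rate $I$. For every large $r$ there is a forest of complete binary trees of depth $d=r^2$, with all weights $\frac12$, together with disjoint leaf sets $L_1,\dots,L_N$, a rational $\mu$ and an integer $M\ge1$, such that*
$$N=e^{dI+o(d)},\qquad\mu=e^{-d\kappa+o(d)},\qquad M=e^{o(d)} .$$
*For each $c$, some feasible reweighting takes a walk from a uniformly random root to $L_c$ with probability $\mu$, and to $L_1\cup\dots\cup L_N$ with probability at most $M\mu$.*

The second ingredient makes the choice of destination hard. A *selection system* has a set $X$ of sources and a set $Y$ of items, each with a rational probability distribution. We denote the distribution on $Y$ by $\nu$. The items are partitioned into blocks $Y_1,Y_2,\dots$ of weights $\omega_j=\nu(Y_j)$. Each source $x$ has $N$ options, and option $c$ is a rational distribution $\pi_{x,c}$ on $Y$. We require *balance*: $\pi_{x,c}(Y_j)$ does not depend on $c$, and its expectation over $x$ is $\omega_j$. We write $\pi_{x,c}(f)$ for the expectation of a function $f$.

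**Proposition 4.** *There is an absolute constant $A\ge4$ with the following property. For all $\xi,C>0$ there is a rational $\rho\in(0,1)$ such that, for all large $N$, it is NP-hard to distinguish the following selection systems.*

- ***Yes:*** *there are $Y^*\subseteq Y$ with $\nu(Y^*)=1/N$ and options $c(x)$ with $\mathbb E_x\,\pi_{x,c(x)}(Y^*)\ge\rho$.*
- ***No:*** *every $f:Y\to[0,1]$ whose mean on each block is at most $N^{-A\xi}$ satisfies $\Pr_x[\max_c\pi_{x,c}(f)>N^{-\xi}]\le N^{-C}$.*

*This holds with uniform distributions on $X$ and $Y$. Under SSEH it also holds with a single block and general distributions.*

These two propositions are proved in Appendices D and E.

## 6 Conclusion

The two modification bounds of [1] have different computational effects. A purely relative bound $\delta<1$ permits a graph-independent approximation of the least change, with optimal exponent $\theta/2$. A positive absolute bound rules out every constant ratio at small fairness error, unless P = NP. We leave open whether SSEH can be removed from Theorem 2(b). We have not treated the group-adapted loss of [1] or evaluated the algorithm empirically.

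## 7 Ethical considerations

The algorithm serves any target, including one chosen to suppress a group. A small change in Frobenius norm also does not protect every individual's score. Targets and individual effects should be audited before deployment.

## References

[1] H. Wang, H. Zhou, A. Gionis. Fairness-aware PageRank via edge reweighting. WSDM 2026. arXiv:2512.08055.

[2] S. Tsioutsiouliklis, E. Pitoura, P. Tsaparas, I. Kleftakis, N. Mamoulis. Fairness-aware PageRank. WWW 2021.

[3] E. Kariotakis, A. Konar. FairRARI: A plug and play framework for fairness-aware PageRank. arXiv:2602.08589.

[4] C. Liu, H. Sun, A. N. Zehmakan, Z. Zhang. Efficient edge rewiring strategies for enhancing PageRank fairness. arXiv:2602.02512.

[5] P. Gupta et al. Target PageRank: Matching prescribed PageRank scores via budgeted edge additions. arXiv:2611.06782.

[6] O. Fercoq, M. Akian, M. Bouhtou, S. Gaubert. Ergodic control and polyhedral approaches to PageRank optimization. IEEE Trans. Automatic Control, 2013.

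[7] B. C. Csáji, R. M. Jungers, V. D. Blondel. PageRank optimization by edge selection. Discrete Applied Mathematics, 2014.

[8] N. Gillis, P. Van Dooren. Assigning stationary distributions to sparse stochastic matrices. arXiv:2312.16011.

[9] S. Cipolla, F. Durastante, B. Meini. Enforcing Katz and PageRank centrality measures in complex networks. arXiv:2409.02524.

[10] W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. Mathematics of Operations Research, 2013.

[11] N. Kumar et al. Dual formulation for non-rectangular $L_p$ robust Markov decision processes. arXiv:2502.09432.

[12] T. Zahavy, B. O'Donoghue, G. Desjardins, S. Singh. Reward is enough for convex MDPs. NeurIPS 2021.

[13] C. Cortes, Y. Mansour, M. Mohri. Learning bounds for importance weighting. NIPS 2010.

[14] A. Feinstein. A new basic theorem of information theory. IRE Trans. Information Theory, 1954.

[15] S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Computing, 2007.

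[16] S. Khot, D. Minzer, M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. Annals of Mathematics, 2023.

[17] I. Dinur, E. Mossel, O. Regev. Conditional hardness for approximate coloring. SIAM J. Computing, 2009. arXiv:cs/0504062.

[18] P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. CCC 2012. arXiv:1011.2586.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## A Proof of Proposition 1

If a point of the domain with coordinate sum $\theta$ satisfied the constraint strictly, scaling it down slightly would contradict minimality. Hence $F_+(\sigma)+F_-(\tau)=\ell\theta$, and $(\sigma,\tau)$ minimizes $F_++F_-$ among such points.

The Gibbs variational principle gives
$$
\begin{aligned}
F_+(\sigma)&=\max_a\,[\ln2-H(a)-(1+\sigma)D(a\|u)],\\
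F_-(\tau)&=\max_b\,[H(b)-\ln2+(1-\tau)D(b\|1-u)].
\end{aligned}
$$
The maximizers are unique and satisfy
$$\frac a{1-a}=\Big(\frac u{1-u}\Big)^{1+1/\sigma},\qquad\frac b{1-b}=\Big(\frac u{1-u}\Big)^{1/\tau-1},$$
with $a=1$ if $\sigma=0$ and $b=1$ if $\tau=0$. Thus $a\ge u$ and $b\ge\frac12$.

Put $\kappa_+=D(a\|u)$ and $\kappa_-=D(b\|1-u)$. By the envelope theorem, $F_+'(\sigma)=-\kappa_+$ and $F_-'(\tau)=-\kappa_-$, with one-sided derivatives at endpoints. Optimality therefore gives:

- $\kappa_-\ge\kappa_+$ if $\tau>0$;
- $\kappa_+\ge\kappa_-$ if $\sigma>0$ and $\tau<1$.

If $\tau=0$, then $\sigma>0$ and $\kappa_-=\ln\frac1{1-u}>\ln\frac1u\ge\kappa_+$, a contradiction. So $\tau>0$.

Set $\kappa=\kappa_-$ if $\sigma=0$, and $\kappa=\kappa_+$ otherwise. In both cases $\kappa_+\le\kappa\le\kappa_-$, $\sigma\kappa_+=\sigma\kappa$ and $(1-\tau)\kappa_-=(1-\tau)\kappa$. Substituting into $F_++F_-=\ell\theta$ gives
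$$H(b)-H(a)+\kappa-\kappa_+=\theta(\ell+\kappa).$$
Finally, $b\le a$: if $\sigma=0$ then $a=1$, and otherwise the last identity gives $H(b)>H(a)$. ∎

## B Proof of Proposition 2

For $s\ge1$ or $s\le0$, the function $(x,y)\mapsto x^sy^{1-s}$ is convex and homogeneous of degree one, hence subadditive. For nonnegative vectors with the same support, put $\Phi_s(x,y)=\sum_ix_i^sy_i^{1-s}$, summing over that support. Since $\delta<1$, the vectors $x_t$ and $vP^t$ have the same support.

For a row $r\in B_i$, the ratio $r_j/P_{ij}$ lies in $[1-\delta,1+\delta]$ and has mean one under $P_i$. Convexity gives $\Phi_s(r,P_i)\le\psi(s)$. By subadditivity and induction, $\Phi_s(x_t,vP^t)\le\psi(s)^t$. Applying subadditivity again,
$$\Phi_s(q,w)\le\gamma\sum_{t<h}\big(\beta^s\tilde\beta^{\,1-s}\psi(s)\big)^t .$$
By convexity, this also holds for averages of occupancies.

The base of the power equals one for $s=1+1/\sigma$, by the definition of $\tilde\beta$. It also equals one for $s=1-1/\tau$, by Proposition 1. Hence
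$$\sum_iq_i(q_i/w_i)^{1/\sigma}\le\gamma h,\qquad\sum_iq_i(w_i/q_i)^{1/\tau}\le\gamma h .$$
Markov's inequality bounds both masses by $\gamma h\zeta=\gamma\eta_0$.

If $\sigma=0$, the first inequality is not needed. In that case $\tilde\beta=\beta(1+\delta)$, so $q\le w$ and $V^+(q)$ is empty. ∎

## C Proof of Theorem 1

Let $P^*$ be optimal, and put $\phi^*=g(p(P^*))\in Q$ and $S^*=\zeta^{-\sigma}\mathrm{OPT}^2$.

**The inner loop.** A *strategy* chooses a feasible row at each step, possibly depending on the walk's history. Its occupancy and cost are defined as for schedules, by taking expectations. Backward induction is optimal among all strategies.

The vectors $g(q^j)-\phi^j$ have squared Euclidean norm at most $2$, and points of the price cube have squared norm at most $K/4$. The regret of projected gradient ascent [20] with step $\eta_0/2$ is therefore at most $K/(4\eta_0)+\eta_0T/2\le\frac34\eta_0T$. For any strategy with occupancy $q^\circ$ and cost $S^\circ$, it follows that
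$$
\begin{aligned}
\tfrac12\|g(\bar q)-\bar\phi\|_1+\lambda\bar S
&\le\eta_0+\frac1T\sum_j\big[z^j\cdot(g(q^j)-\phi^j)+\lambda S^j\big]\\
&\le\eta_0+\tfrac12\|g(q^\circ)-\phi^*\|_1+\lambda S^\circ .
\end{aligned}\tag{C.1}
$$

**A cheap strategy.** Let $q^*$ be the occupancy of the constant schedule $P^*$, and let $V^+=V^+(q^*)$. Use $P^*$ until the walk first enters $V^+$, and use $P$ from that moment on. This strategy has cost
$$S^\circ\le\sum_{i\notin V^+}\frac{q^*_i}{w_i}\|P_i^*-P_i\|_2^2\le S^* .$$
Couple its walk with the walk of $P^*$ until the first entry into $V^+$. By Proposition 2,
$$\tfrac12\|q^\circ-q^*\|_1\le\gamma\sum_{t<h}\beta^t\sum_{s\le t}\big(v(P^*)^s\big)(V^+)\le q^*(V^+)/\gamma\le\eta_0 .$$
Also $\|q^*-p(P^*)\|_1=\beta^h\le\eta_0$. By (C.1), the test in Step 2 passes whenever $\lambda S^*\le\eta_0$.

**The stopping value.** If the test passes at $\lambda=\infty$, the output is $P$ and the change is zero. Otherwise, apply (C.1) to the strategy that always uses $P$. This gives
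$$4\eta_0<\|p(P)-p(P^*)\|_1\le\gamma^{-1}\max_i\|P_i-P^*_i\|_1\le\sqrt n\,\mathrm{OPT}/\gamma .$$
Hence $\lambda_0S^*>\eta_0$. The first value that passes thus satisfies $\lambda S^*>\eta_0/2$, and so $\bar S\le3.5\,\eta_0/\lambda\le7S^*$.

**The change.** Every output row is feasible. By Jensen's inequality, $\sum_i(\bar q_i/w_i)\|\bar P_i-P_i\|_2^2\le\bar S$. Rows are modified only where $\bar q_i/w_i\ge\zeta^\tau$, so
$$\|\hat P-P\|_F^2\le\zeta^{-\tau}\bar S\le7\zeta^{-\theta}\,\mathrm{OPT}^2 .$$
Since $1/\zeta=5h/\eta$, this gives the stated ratio.

**The error.** Let $\bar x_h$ be the average of the vectors $x_h^j$. By construction, $\bar q=\gamma v+\beta\bar q\bar P-\gamma\beta^h\bar x_h$. Proposition 2 gives
$$\|\bar q-\beta\bar q\hat P-\gamma v\|_1\le\gamma\beta^h+2\,\bar q(V^-(\bar q))\le3\gamma\eta_0 .$$
The PageRank iteration contracts by the factor $\beta$ in the $1$-norm, so $\|\bar q-p(\hat P)\|_1\le3\eta_0$. As $\bar\phi\in Q$, we obtain $\mathrm{err}(\hat P)\le3.5\,\eta_0+1.5\,\eta_0=\eta$.

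**Running time.** Since $\mathrm{OPT}^2\le n$, at most $O(\log(n/\eta))$ values of $\lambda$ are tried. Each requires $T$ evaluations of (4.1), at $O(hm\log n)$ operations each.

For rational input, fixed $\eta$ and $Q=\{\phi\}$, the algorithm is also polynomial in the bit model. Rational approximations of $\tilde\beta$ and $\zeta^\tau$ are absorbed by the slack $\sqrt7<3$. Rounding prices to an inverse-polynomial grid is absorbed by the slack $\eta_0/4$ in the average regret. ∎

## D Proof of Proposition 3

Write $\kappa_+=D(a\|u)$ and $\kappa_-=D(b\|1-u)$. Identify a path of length $r$ in a binary tree with a word in $\{0,1\}^r$. To *steer toward* a word is to take its $t$-th bit at step $t$ with probability $u$. This is a feasible reweighting.

**One stage.** Choose $s\in[\frac12,1]$ with $sa+(1-s)(1-a)=b$, and let $k=\lfloor sr\rfloor$. For a word $c$ with $k$ ones, let $\Gamma(c)$ consist of the words that agree with $c$ on exactly $\lfloor ak\rfloor$ of its ones and $\lfloor a(r-k)\rfloor$ of its zeros. All these words have the same number $br+O(1)$ of ones. Let $\mathcal W$ be the set of all words with that number of ones. The sets $\Gamma(c)$ have a common size $|\Gamma|$, and Stirling's formula gives
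$$|\Gamma|=e^{rH(a)+o(r)},\qquad|\mathcal W|=e^{rH(b)+o(r)} .$$

We choose disjoint subsets of $\mathcal W$ greedily. By symmetry, every word of $\mathcal W$ lies in equally many sets $\Gamma(c)$. So while less than half of $\mathcal W$ is used, some $\Gamma(c)$ is less than half used. Declare such a $c$ a codeword, and give it a set $U_c\subseteq\Gamma(c)$ of $\lceil|\Gamma|/2\rceil$ unused words. The final number $N_1$ of codewords is within a factor two of $|\mathcal W|/|\Gamma|$.

Steering toward a codeword $c$ lands in $U_c$ with probability $\mu_+=e^{-r\kappa_++o(r)}$, the same for every $c$. Steering toward the zero word lands in $\mathcal W$ with probability $\mu_-=e^{-r\kappa_-+o(r)}$.

**The forest.** Take $J=\lceil e^{d(\kappa-\kappa_+)}\rceil$ trees, each with $r$ stages of length $r$. A leaf set is specified by a tree and codewords $c_1,\dots,c_r$, and consists of the leaves $U_{c_1}\times\dots\times U_{c_r}$ of that tree. There are $N=JN_1^r=e^{dI+o(d)}$ such sets, and they are disjoint.

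To reach one of them, steer toward $c_i$ in stage $i$ of its tree, provided every earlier stage landed in its prescribed set. Everywhere else, steer toward the zero word. A tree vertex determines its history, so this rule is a single reweighting.

The chosen set is reached with probability $\mu=\mu_+^r/J=e^{-d\kappa+o(d)}$. Reaching any leaf set requires every stage to land in $\mathcal W$. Separating the other trees, and splitting the chosen tree by the first stage that misses, the union is reached with probability at most
$$\mu_-^r+\frac1J\Big(\mu_+^r+\sum_{i=1}^r\mu_+^{i-1}\mu_-^{r-i}\Big).$$
Since $\kappa_+\le\kappa\le\kappa_-$, this is at most $\mu e^{o(d)}$. ∎

## E Proof of Proposition 4

We use three known results.

**(i)** For every $\epsilon'>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish unique games on bipartite multigraphs with value at least $\frac13$ from those with value at most $\epsilon'$. This follows from the 2-to-2 Games Theorem [16].

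**(ii)** Let $\mathrm T_\varrho$ be the noise operator on $\mathbb Z_N^\Sigma$ that keeps each coordinate with probability $\varrho\in(0,1)$ and otherwise resamples it uniformly. For every $\epsilon'>0$ there are $k$ and $\iota>0$, independent of $\Sigma$, with the following property. If $f,f'$ take values in $[0,1]$ and all degree-$k$ influences of $f$ are below $\iota$, then
$$\langle f',\mathrm T_\varrho f\rangle\le(\mathbb Ef')^{1/(1+\varrho^2)}(\mathbb Ef)^{1/2}+\epsilon' .$$
This is [17, Theorem 3.1] followed by Gaussian hypercontractivity [19].

**(iii)** There is a constant $c_0\in(0,1)$ such that, under SSEH, the following is NP-hard for all $N$ and $\epsilon'>0$. Given a reversible walk $W$ with stationary distribution $\nu$, distinguish two cases:

- some set $Y^*$ has $\nu(Y^*)=1/N$ and $\langle1_{Y^*},W1_{Y^*}\rangle\ge\nu(Y^*)/2$;
- every set $U$ has $\langle1_U,W1_U\rangle\le\nu(U)^{1+c_0}+\epsilon'$.

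This is [18, Theorem 3.5] with its noise parameter fixed and its Gaussian profile bounded by hypercontractivity.

Put $c_1=c_0/3$ and $A=4/c_1$. We take $\rho$ to be the smaller of the two constants obtained below.

### E.1 Many blocks

Choose a rational $\varrho\in(0,1)$ with $\varrho^2\le\xi/(2C+4)$. Take a unique game in which edge $e=(i,j)$ carries a bijection $b_e$ from the labels of its right endpoint $j$ to those of its left endpoint $i$.

Sources are pairs $(i,z)$ and items are pairs $(j,y)$, with $z,y\in\mathbb Z_N^\Sigma$. Both are weighted in proportion to the degree of the vertex. Block $j$ consists of the items $(j,y)$.

Option $c\in\mathbb Z_N$ of source $(i,z)$ picks a random edge $e=(i,j)$ at $i$, applies the noise to $z+c\mathbf1$ to obtain $z'$, and outputs $(j,z'\circ b_e)$. This system is balanced. Cloning sources and items according to degree makes both distributions uniform and preserves both cases.

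**Yes case.** Let $\mathrm{lab}$ be a labeling of value at least $\frac13$. Take $Y^*=\{(j,y):y_{\mathrm{lab}(j)}=0\}$ and $c(i,z)=-z_{\mathrm{lab}(i)}$. The output lies in $Y^*$ with probability at least $\varrho/3$.

**No case.** Given $f$, define $f_i(z)=\mathbb E_{e=(i,j)}f(j,z\circ b_e)$. Then $\mathbb Ef_i\le N^{-4\xi}$ and $\pi_{(i,z),c}(f)=(\mathrm T_\varrho f_i)(z+c\mathbf1)$. Apply (ii) with $\epsilon'=N^{-C-2-2\xi}$.

Suppose all degree-$k$ influences of $f_i$ are below $\iota$, and let $s$ be the measure of $\{\mathrm T_\varrho f_i>N^{-\xi}\}$. If $s\ge N^{-C-2}$, then
$$sN^{-\xi}\le s\,N^{(C+2)\varrho^2}N^{-2\xi}+\epsilon'\le s\,(N^{-3\xi/2}+N^{-2\xi}),$$
which is false for large $N$. By a union bound over options, at most an $N^{-C-1}$ fraction of the sources at $i$ have an option exceeding $N^{-\xi}$.

Label each remaining left vertex by a coordinate of degree-$k$ influence at least $\iota$. By convexity of influences, for at least an $\iota/2$ fraction of its edges, the matching coordinate has degree-$k$ influence at least $\iota/2$ on $f(j,\cdot)$. Each $j$ has at most $2k/\iota$ such coordinates, and we label it by a random one. The remaining left vertices therefore have total weight at most $4k/\iota^2$ times the value of the game. Choose the soundness in (i) so that this is at most $N^{-C-1}$. The two contributions sum to at most $N^{-C}$.

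### E.2 One block

Choose an even $k\ge2$ with $A\xi(1-c_1/4)^{-k}\ge C+1$. For $0\le t\le k$, put
$$s_t=N^{-A\xi(1-c_1/4)^{t-k}} .$$
Then $s_0\le N^{-C-1}$, $s_{t+1}=s_t^{1-c_1/4}$ and $s_k=N^{-A\xi}$. Take an instance of (iii) on a vertex set $Y$, with $\epsilon'\le s_0^2$. Let $X=Y^N$ with the product distribution, and let $\pi_{x,c}=W^k(x_c,\cdot)$.

**Yes case.** With probability at least $\frac12$, some $x_c$ lies in $Y^*$. Choose the first such $c$. Jensen's inequality for the spectral measure gives $\langle1_{Y^*},W^k1_{Y^*}\rangle\ge2^{-k}\nu(Y^*)$. So the output lies in $Y^*$ with probability at least $2^{-k-1}$.

**No case.** Let $f$ have values in $[0,1]$ and mean at most $s\le1$. The set $U=\{f>s^{c_1}\}$ has measure at most $s^{1-c_1}$, and hence
$$\langle f,Wf\rangle\le\langle1_U,W1_U\rangle+2s^{1+c_1}\le3s^{1+c_1}+\epsilon' .$$
For two such functions, applying this to their maximum gives $\langle f,Wf'\rangle\le12s^{1+c_1}+\epsilon'$.

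Call a function *$t$-flat* if it has values in $[0,1/s_t]$ and mean at most one. If $\varphi$ is $t$-flat and $f:Y\to[0,1]$ has mean at most $s_{t+1}$, then
$$\langle f,W\varphi\rangle\le(12s_{t+1}^{1+c_1}+\epsilon')/s_t\le13s_t^{c_1/2}\le13N^{-2\xi}.\tag{E.1}$$
Apply (E.1) to the indicator of $\{W\varphi>1/s_{t+1}\}$. It shows that $W\varphi$ becomes $(t+1)$-flat after discarding mass at most $13N^{-2\xi}$. Do this $k-1$ times, and then use (E.1) once more. For every $0$-flat $\varphi$ and every $f:Y\to[0,1]$ of mean at most $s_k$, we get
$$\langle W^kf,\varphi\rangle\le13kN^{-2\xi}<N^{-\xi}.$$
Hence $\{W^kf>N^{-\xi}\}$ has measure below $s_0$, since otherwise its normalized indicator would be $0$-flat. A union bound over the $N$ options completes the proof. ∎

## F Proof of Theorem 2

For (a) and (b), take the triple of Proposition 1. For (c), take $(u,\frac12,0)$. Let $\theta^*=I/(\ell+\kappa)$, which is the claimed threshold in each case.

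Fix a small $\xi>0$, put $C=\xi+1/\theta^*$, and take $\rho$ from Proposition 4. Take the forest of Proposition 3 for a large constant $r$. Then $M=N^{o(1)}$ and $N^{-C}\le\mu N^{-\xi}$. Define
$$\alpha=\frac\rho{2M},\qquad\chi=\frac{8M\mu}\delta,\qquad\Lambda=\frac{\beta^{d+4}}{1+\chi},\qquad\eta_r=\frac{\Lambda\mu\delta\rho}{20}.$$

### F.1 The construction

From a selection system with $N$ options, build the following graph.

1. There are absorbing vertices $\bot$, $o_0$, and one $o_j$ per block, each with a self-loop.
2. Each item $y\in Y_j$ has $\lceil Z\nu(y)\rceil$ copies, for a large integer $Z$. Each copy has edges of weight $\frac12$ to $o_j$ and $\bot$.
3. A default vertex $y_0$ has weight $\frac{1+\delta\alpha}{2(1+\delta)}$ to $o_0$, and the remaining weight to $\bot$.
4. Each source $x$ has its own forest. A leaf in $L_c$ points to items according to $\pi_{x,c}$, split evenly among copies. All other leaves point to $y_0$.
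5. A start vertex points to the forests according to the source distribution, split evenly among roots.
6. A hub has weight $\frac12$ to $o_0$ and weight $\omega_j/2$ to each $o_j$ with $j\ge1$. It is the end of a path with $d+2$ edges.
7. There are $n_f$ *feeders* with a single edge to the start vertex, and $\chi n_f$ feeders with a single edge to the beginning of that path.

Each $o_j$ with $j\ge0$ is a group, and all other vertices form one more group. The targets are
$$\phi(o_j)=\frac{\Lambda\chi\omega_j}2\quad(j\ge1),\qquad\phi(o_0)=\frac\Lambda2\Big(\chi+1+\delta\alpha+\frac{\delta\mu\rho}4\Big),$$
with the remainder assigned to the last group.

Call the PageRank obtained by restarting only at feeders *ideal*. The ideal mass of $o_j$ is $\Lambda$ times the sum of two terms: its absorption probability from the start vertex, and $\chi$ times its weight from the hub.

Let $\iota$ be the fraction of vertices that are not feeders. By linearity in the restart vector, the true and ideal masses of any set differ by at most $\iota$, under every reweighting. Choose $n_f$ so that $\chi n_f$ is an integer and $\iota\le\eta_r\min_j\omega_j/5$. We have $\min_j\omega_j\ge1/|Y|$, and $Z$ will be polynomial, so the graph has polynomial size.

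Say that an item copy or $y_0$ has *score* $t$ if its weight to its vertex $o_j$ is $(1+\delta t)/2$. An item copy can take any score $t\in[-1,1]$, at squared cost $\delta^2t^2/2$. The largest feasible score of $y_0$ is $\alpha$.

### F.2 Yes case

Steer forest $x$ to $L_{c(x)}$, give $y_0$ score $\alpha$, and give all copies of items in $Y^*$ a common score $t\in[0,1]$. Consider the expected score met by a walk from the start vertex. At $t=0$ it is at most $\alpha$. At $t=1$ it is at least
$$\alpha(1-M\mu)+\mu\rho=\alpha+\mu\rho/2 .$$
The total target of the vertices $o_j$ corresponds to the score $\alpha+\mu\rho/4$. The margin in mass on either side is at least $\Lambda\delta\mu\rho/8>\iota$. By continuity, some $t$ meets this total exactly for the true PageRank.

It remains to distribute the total correctly. By balance and Proposition 3, each $o_j$ with $j\ge1$ misses its target by at most $\Lambda M\mu\omega_j+\iota\le2\Lambda M\mu\omega_j$. Changing the hub's weight to $o_j$ changes the mass of $o_j$ at the rate $\beta\,p(\mathrm{hub})/\gamma\ge\Lambda\chi/2$. So a weight change of at most $4M\mu\omega_j/\chi=\delta\omega_j/2$ corrects it. The compensating change on the edge to $o_0$ is at most $\delta/2$. These changes are feasible and preserve the total, so all targets are now met.

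Item copies contribute at most $\frac{\delta^2}2(Z/N+|Y|)$ to the squared change. Every other modified row contributes at most one, and their number does not depend on $Z$. For a polynomially large $Z$, therefore,
$$\mathrm{OPT}^2\le\delta^2Z/N.\tag{F.1}$$

### F.3 No case

Suppose that $\hat P$ is feasible and
$$\|\hat P-P\|_F^2\le\tfrac12\delta^2Z\,N^{-2(A+1)\xi}.\tag{F.2}$$
Let $f(y)$ be the average positive part of the scores of the copies of $y$. By Jensen's inequality, $\mathbb E_\nu f\le N^{-(A+1)\xi}$. Call a block *heavy* if the mean of $f$ on it exceeds $N^{-A\xi}$. Heavy blocks have total weight at most $N^{-\xi}$. Set $f$ to zero on them, and let $O$ consist of $o_0$ and the vertices $o_j$ of the other blocks.

Call a source *bad* if $\max_c\pi_{x,c}(f)>N^{-\xi}$. Reweighting at most doubles an edge weight, so the start vertex leads to a bad source with probability at most $2N^{-C}\le2\mu N^{-\xi}$. From any leaf of any other source, $O$ is reached with probability at most
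$$\tfrac12+\tfrac\delta2\max\{\alpha,2N^{-\xi}\}=\tfrac12+\tfrac{\delta\alpha}2$$
for large $r$. The hub contributes at most $\Lambda\chi$ to the ideal mass of $O$. That mass therefore falls short of the target of $O$ by at least
$$\Lambda\Big(\frac{\delta\mu\rho}8-2\mu N^{-\xi}-\frac\chi2N^{-\xi}\Big)\ge\frac{\Lambda\delta\mu\rho}{10}=2\eta_r ,$$
where we used $M=N^{o(1)}$. Since $O$ is a union of groups, $\mathrm{err}(\hat P)\ge2\eta_r-\iota>\eta_r$.

### F.4 The exponent

By (F.1) and (F.2), an $(R,\eta_r)$-approximation with $R^2\le\frac12N^{1-2(A+1)\xi}$ distinguishes the two cases. We run it within its time bound and check whether the output is feasible, satisfies (F.2), and has error at most $\eta_r$.

We have $\eta_r=e^{-d(\ell+\kappa)+o(d)}$, so $N=\eta_r^{-\theta^*+o(1)}$ and $\eta_{r+1}=\eta_r^{1+o(1)}$. Given a small $\eta$, take the largest $r$ with $\eta_r\ge\eta$. Choosing $\xi$ with $\theta^*(1-2(A+1)\xi)>\theta'$ proves (a).

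For (b) and (c), merge all vertices $o_j$ with $j\ge0$ into one group. The Yes case is unaffected.

For (b), use a system with one block. That block has weight one and cannot be heavy, so $O$ is the merged group and the No case applies unchanged.

For (c), balance shows that a walk from the start vertex reaches a heavy block with probability at most $4N^{-\xi}$. Here $\kappa=0$, so $\mu=N^{-o(1)}$. The additional mass $4\Lambda N^{-\xi}$ is thus $o(\eta_r)$, and the merged group still misses its target by more than $\eta_r$. ∎

## G Proof of Theorem 3

Apply Proposition 4 with uniform distributions, $\xi=1/(4A+4)$ and $C=1$. The resulting $\rho$ does not depend on $N$. Put $\bar\epsilon=\min\{\epsilon,\frac12\}$ and $\eta=\beta^4\bar\epsilon\rho/8$. Clone the sources so that $|X|\ge N|Y|^2$, and let $k=N|X|$.

Each source $x$ is a vertex with $Nk$ private, equally weighted children, $k$ for each option. A child for option $c$ points to the items according to $\pi_{x,c}$. Each item has edges of weight $\frac12$ to two absorbing vertices $o$ and $\bot$. Attach equally many feeders to every source, enough that true and ideal masses differ by at most $\eta/2$.

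The groups are $\{o\}$ and the rest, and the target of $o$ is $\beta^4(1+\bar\epsilon\rho)/2$. If item $y$ has weight $\frac12+t_y$ to $o$, the ideal mass of $o$ is $\beta^4(\frac12+\mathbb E\,t_y)$, where the expectation is over the item reached.

**Yes case.** Let each source spread its weight evenly over the children of option $c(x)$. For large $N$ this is feasible, because each entry changes by at most $1/k\le\epsilon$. Set $t_y=t$ on $Y^*$. As $t$ goes from $0$ to $\bar\epsilon$, the expectation $\mathbb E\,t_y$ goes from $0$ to at least $\bar\epsilon\rho$. Some $t$ therefore meets the target exactly, and
$$\mathrm{OPT}^2\le|X|/k+|Y|/(2N)\le2|Y|/N .$$

**No case.** Suppose $\|\hat P-P\|_F^2\le|Y|/\sqrt N$. The function $f(y)=\max\{t_y,0\}$ has mean at most $N^{-1/4}=N^{-(A+1)\xi}$. As in Appendix F, heavy blocks have total weight at most $N^{-\xi}$.

First restore the original rows of all children. By balance, heavy blocks are then reached with probability at most $N^{-\xi}$, whatever rows the sources use. Proposition 4 gives $\mathbb E\,t_y\le2N^{-\xi}+1/N$.

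By the Cauchy–Schwarz inequality, the actual rows of the children change this expectation by at most
$$\frac1{|X|}\sum_x\sum_{i\text{ child of }x}\hat P_{xi}\|\hat P_i-P_i\|_1\le\frac{\sqrt{|X|\,|Y|}}{|X|}\,\|\hat P-P\|_F\le\frac{|Y|}{\sqrt{|X|}}\le N^{-1/2}.$$
For large $N$ we get $\mathbb E\,t_y<\bar\epsilon\rho/4$, and hence $\mathrm{err}(\hat P)>\eta$.

An $(R,\eta)$-approximation with $R^2\le\sqrt N/2$ thus distinguishes the two cases. Since $N$ can be any large constant, the theorem follows. ∎
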